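# One Shuffle Suffices: Incremental Methods for Sharp Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhu, So and Lee proved that the cyclic incremental subgradient, proximal point and prox-linear methods converge linearly near the minimizers of a sharp weakly convex sum of $m$ functions. With condition number $\kappa$, their bound needs order $\kappa^2$ *epochs* to halve the error. We show that for composite losses a single random permutation, reused in every epoch, gains a factor of nearly $m$. For scalar residuals, a halving takes $O(\kappa^2\log m)$ *steps*, provided that $m$ is at least that large. The data are arbitrary, the bound does not depend on the dimension, and one high-probability event covers all initial points in the basin and all accuracies. The rate is optimal over all stepsizes fixed in advance when $m\ge\kappa^3$. In contrast, on robust matrix sensing the same methods with independent sampling converge linearly with probability zero. The main tool is a uniform deviation inequality for the trajectories of nearly nonexpansive iterations.

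## 1. Introduction

This paper concerns the composite finite-sum problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=h_i(c_i(x)),\tag{1}$$

where $h_i:\mathbb R^d\to\mathbb R$ is convex and Lipschitz and $c_i:\mathbb R^n\to\mathbb R^d$ is smooth. Such functions are weakly convex, and in general neither smooth nor convex. We write $\mathcal X$ for the set of minimizers and $f^\star$ for the minimum. In many applications $n$ is large and $d=1$. Here are the two that motivated Li, Zhu, So and Lee [1].

**Robust Matrix Sensing [2].** A positive semidefinite matrix $X^\star=U^\star U^{\star T}$ of rank $r$ is observed through $y_i=\langle A_i,X^\star\rangle+s_i^\star$, where $s^\star$ is a sparse vector of outliers. One solves

$$\underset{U\in\mathbb R^{n\times r}}{\text{minimize}}\ \frac1m\sum_{i=1}^m\big|\langle A_i,UU^T\rangle-y_i\big|.\tag{2}$$

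**Robust Phase Retrieval [3].** A signal is observed through $y_i=\langle a_i,x^\star\rangle^2+s_i^\star$, and one takes $f_i(x)=|\langle a_i,x\rangle^2-y_i|$.

### 1.1. The Algorithms

Fix a permutation $\pi$ of $\{1,\dots,m\}$. Step $t=0,1,\dots$ uses a stepsize $\mu_t>0$ and the component with index $i=\pi(1+(t\bmod m))$. An *epoch* consists of $m$ steps. We study the three updates of [1].

**Incremental subgradient method:**
$$x_{t+1}=x_t-\mu_tg_t,\qquad g_t\in\partial f_i(x_t).$$

**Incremental proximal point method:**
$$x_{t+1}=\operatorname*{argmin}_x\ f_i(x)+\frac1{2\mu_t}\|x-x_t\|^2.$$

**Incremental prox-linear method:**
$$x_{t+1}=\operatorname*{argmin}_x\ h_i\big(c_i(x_t)+\nabla c_i(x_t)^T(x-x_t)\big)+\frac1{2\mu_t}\|x-x_t\|^2.$$

By *one shuffle* we mean that $\pi$ is drawn uniformly at random and never changed.

### 1.2. Prior Arts

Suppose that the components are $L$-Lipschitz and that $f$ grows with slope $\alpha$ away from $\mathcal X$. Put $\kappa=L/\alpha$. The full subgradient method with geometrically decaying steps needs $O(\kappa^2\log(1/\varepsilon))$ iterations [4, 5]. Nedić and Bertsekas [6] proved linear convergence of a cyclic method for sharp convex problems.

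In [1], linear convergence is proved for all three methods on sharp weakly convex problems, with a factor $(1-1/(5\kappa^2))^{1/2}$ per epoch. This amounts to $O(m\kappa^2\log(1/\varepsilon))$ component evaluations, the same as for the full subgradient method. For independent sampling, Davis, Drusvyatskiy and Charisopoulos [7] obtain $O(\kappa^2\log^3(1/\varepsilon))$ evaluations at a fixed confidence level. These bounds favor independent sampling by almost a factor of $m$. Yet the cyclic methods are the fastest in the experiments of [1].

Existing analyses of shuffled orders do not close this gap:

- For convex losses of linear predictors, Shamir [8] matches the stochastic rate during the first pass.
- Cai, Lin and Diakonikolas [9] allow any number of passes, but lose a factor given by the norm of the Gram matrix of the data. This factor can be as large as $m$.
- For general nonsmooth convex losses, Koren et al. [10] and Liu and Zhou [11] prove sublinear rates, and [10] shows that shuffling can be strictly worse than independent sampling.

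The difficulty is that after one epoch the iterate depends on the whole permutation, so no fresh randomness remains. In recovery problems $m$ is typically close to $\kappa^2$, and nearly all progress must then be made on reused data. This leads to the following question.

> *Can a fixed cyclic order keep the speed of independent sampling on sharp nonsmooth problems, for arbitrary data and an unlimited number of epochs?*

We show that it can for problem (1), once $m$ exceeds $d\kappa^2$ by a logarithmic factor.

The proof compares each trajectory with a *tracker*: a second trajectory that receives a few corrections and is otherwise predictable. Several ingredients are known:

- Approximate nonexpansiveness of subgradient steps is used in [12].
- Covering arguments based on mistake bounds appear in [13, 14].
- Online gradient steps are composed with nonexpansive dynamics in [15].
- A loss is split into a linear part and a nonnegative part in [16].

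We combine these ideas with the classical ghost-sample argument to control whole trajectories.

## 2. Main Convergence Results

### 2.1. Preliminaries

Norms are Euclidean for vectors and spectral for matrices. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change between occurrences.

**Assumption 1** *(composite structure). Each $h_i$ is convex and $1$-Lipschitz. Each $\nabla c_i:\mathbb R^n\to\mathbb R^{n\times d}$ is $\tau$-Lipschitz. For some $\bar x\in\mathcal X$, we have $\|\nabla c_i(\bar x)\|\le L$ for all $i$.*

**Assumption 2** *(sharpness). For some $\alpha\in(0,L]$ and all $x$,*
$$f(x)-f^\star\ge\alpha\operatorname{dist}(x,\mathcal X).$$
*Moreover, each $c_i$ takes a constant value $\bar c_i$ on $\mathcal X$.*

The last condition holds when the minimizer is unique. It also holds in both applications whenever minimization recovers the signal up to its symmetries. The components need not be minimized on $\mathcal X$, so outliers are allowed. We set $\kappa=L/\alpha$.

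### 2.2. Local Linear Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\delta\in(0,1/2)$, $K\in\{1,2,\dots,\infty\}$, and $R_0>0$ with $\tau R_0\le c\alpha$. Choose an integer $N$ such that*
$$C\kappa^2\Big(d+\log\frac1\delta+\min\{\log K,\ d\log m\}\Big)\le N\le\frac m2,\tag{3}$$
*and set*
$$\mu_t=\frac{128R_0}{\alpha N}\,2^{-\lfloor t/N\rfloor}.\tag{4}$$
*With probability at least $1-\delta$ over one shuffle, each of the three methods, started from any $x_0$ with $\|x_0-\bar x\|\le R_0$, satisfies*
$$\operatorname{dist}(x_{kN},\mathcal X)\le2^{-k}R_0\qquad\text{for all integers }0\le k\le K.$$
*If $K=\infty$, then on the same event $\|x_t-x_\infty\|\le8R_02^{-\lfloor t/N\rfloor}$ for all $t$, for some $x_\infty\in\mathcal X$.*

The initial point and the choice of subgradients may depend on $\pi$. The radius of the basin has the same order as in [1], and the result is global when $\tau=0$.

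For fixed $d$ and $\delta$, reducing the distance by a factor $\varepsilon$ takes
$$O\Big(\kappa^2\log\frac1\varepsilon\cdot\log\min\Big\{\log\frac1\varepsilon,\ m\Big\}\Big)$$
component evaluations. The next result uses the stepsize rule of [1], which is constant within each epoch.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\delta$ and $R_0$ as above. Let $\rho\le1/4$ be a power of two such that*
$$\rho\ge\frac{Cd\kappa^2\log(m/\delta)}m.$$
*Use the stepsize $512R_0\rho^k/(\alpha m)$ in epoch $k=0,1,\dots$. With probability at least $1-\delta$ over one shuffle, each method satisfies $\operatorname{dist}(x_{km},\mathcal X)\le\rho^kR_0$ for all $k$, whenever $\|x_0-\bar x\|\le R_0$.*

The factor per epoch thus improves from $1-\Theta(\kappa^{-2})$ to $O(\kappa^2\log(m)/m)$.

**Robust Matrix Sensing.** Let the $A_i$ be standard Gaussian, and let a fixed fraction $p<1/2$ of the measurements be corrupted at locations independent of the $A_i$. Suppose that $X^\star$ has bounded condition number and that $nr\lesssim m\le e^n$. Constants here may depend on $p$ and on that condition number.

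With high probability, Assumption 2 holds with $\alpha\asymp\sigma_r(X^\star)^{1/2}$ [2]. We may take $\tau=\max_i\|A_i+A_i^T\|=O(\sqrt n)$ and $L=\tau\|U^\star\|_F$, so $\kappa^2=O(nr)$. The bound of [1] then asks for order $nr$ epochs per halving. Theorem 1 asks for at most half an epoch, down to accuracy $\varepsilon$, once $m\gtrsim nr\log\log(1/\varepsilon)$. It does so for all accuracies once $m\gtrsim nr\log m$.

### 2.3. Lower Bounds

The logarithmic factor in (3) is necessary, even in one dimension.

**Theorem 2.** *Let $\kappa\ge16$ and $m\ge200\kappa^2$, and let $H\le m$ and $K$ be positive integers. Fix one of the methods and any stepsizes. Consider the $(1/\kappa)$-sharp problems on $\mathbb R$ with $\mathcal X=\{0\}$ and components in $\{x,-x,|x|\}$. Suppose that on each of them, one shuffle and $x_0=1$ give $|x_H|\le2^{-K}$ with probability at least $0.99$. Then*
$$H\ge\frac{\kappa^2K}{40}\log\frac K{40}.$$

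Suppose that some stepsizes achieve the conclusion of Theorem 1 with stage length $N$ and $\delta=0.01$. Applying Theorem 2 to the first $\min\{K,\lfloor m/N\rfloor\}$ stages gives
$$N\ge c\kappa^2\log\min\{K,m/\kappa^2\},$$
once this minimum exceeds an absolute constant. For fixed $d$, the lower limit in (3) is therefore optimal up to a constant whenever $K\le m/\kappa^2$ or $m\ge\kappa^3$.

Under one shuffle the logarithm stops growing at $\log m$, because the cycle has only finitely many windows. Independent sampling has no such cap.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\mathcal X$ compact. Suppose that for two indices $j,l$, the functions $h_j,h_l$ are differentiable at $\bar c_j,\bar c_l$, respectively, and $\nabla f_j\ne\nabla f_l$ everywhere on $\mathcal X$. Run any of the three updates with independent uniform indices and any positive stepsizes fixed in advance.*

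*Then the iterates converge R-linearly to a point of $\mathcal X$ with probability zero. If $\limsup_t\mu_t^{1/t}<1$, even the event $\operatorname{dist}(x_t,\mathcal X)\to0$ has probability zero.*

In the Gaussian model of (2), the condition on $j,l$ holds almost surely for any two outliers. Theorem 3 is asymptotic and does not conflict with the finite-accuracy guarantees of [7].

Finally, none of the following can be dropped from Theorem 1: the shuffle, the dependence on $d$, or the lower bound on $m$.

**Proposition 1.** *For the proximal point and prox-linear methods, there are problems satisfying Assumptions 1 and 2 with $\tau=0$ and the following properties.*

*(a) For any $\kappa>2$ and even $m$, with $n=2$ and $d=1$: for some order and some $x_0\notin\mathcal X$, all stepsizes give*
$$\operatorname{dist}(x_{km},\mathcal X)\ge(1-4/\kappa^2)^k\operatorname{dist}(x_0,\mathcal X)\quad\text{for all }k.$$

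*(b) With $d=\binom m{m/2}$ and $n=2d$: every order has such an $x_0$.*

*(c) For $m\ge2^{17}$, with $d=1$ and $\kappa=\sqrt2\,m$: every order has an $x_0$ with $\|x_0-\bar x\|=R_0$ such that rule (4) gives $\operatorname{dist}(x_N,\mathcal X)>R_0/2$ for every $N\le\sqrt m\,\kappa^2$.*

We do not determine the optimal dependence on $d$, or the optimal rate when $m\ll\kappa^2$.

## 3. Proofs

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$ and $P$ the projection onto it.

### 3.1. A Uniform Inequality for Trajectories

Let $\phi_i(v)=\psi_i(J_iv)$, where $J_i\in\mathbb R^{d\times n}$ satisfies $\|J_i\|\le1$, and $\psi_i$ is convex and $1$-Lipschitz with $\psi_i(0)=0$. Assume that $\phi=\frac1m\sum_i\phi_i\ge0$. Fix arbitrary maps $\Phi_1,\dots,\Phi_m:\mathbb R^n\to\mathbb R^n$.

Let $i_0,\dots,i_{T-1}$ be a uniform sample without replacement. A path $(v_t)_{t\in I}$ in $\mathbb B$, indexed by an interval $I\subset\{0,\dots,T-1\}$, is called *trackable* if
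$$\|v_{t+1}-\Phi_{i_t}(u)\|^2\le\|v_t-u\|^2+\frac1T\quad\text{for all }u\in\mathbb R^n,\text{ whenever }t,t+1\in I.\tag{5}$$
The path may depend on the entire sample.

**Proposition 2.** *Let $\Lambda\ge1$ and $d+\Lambda\le T\le m/2$, and put $\Gamma=\sqrt{T(d+\Lambda)}$. With probability at least $1-7e^{-\Lambda}$, every trackable path satisfies*
$$\sum_{t\in I}\phi_{i_t}(v_t)\ge\frac1{48}\sum_{t\in I}\phi(v_t)-C_0\Gamma.\tag{6}$$

*Proof.* Since $0$ minimizes $\phi$, there are $z_i\in\partial\psi_i(0)$ such that the vectors $b_i=J_i^Tz_i$ sum to zero. Write $\phi_i(v)=\langle b_i,v\rangle+D_i(v)$. Then
$$\|b_i\|\le1,\qquad D_i\ge0=D_i(0),\qquad|D_i(v)-D_i(u)|\le2\|J_i(v-u)\|.$$
Put $q_i(v)=\langle b_i,v\rangle+D_i(v)/48$. This is a $1$-Lipschitz function of $J_iv$, and its average over $i$ is $q=\phi/48$.

Continue sampling without replacement to obtain ghost indices $j_0,\dots,j_{T-1}$. In Steps 1 and 2 we condition on the unordered pairs $\{i_t,j_t\}$. Independent fair coins then decide which member of each pair is $i_t$.

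**Step 1: the linear part.** Let $\Delta_t=b_{j_t}-b_{i_t}$ and $\theta=T^{-1/2}$. Define
$$u_0=0,\qquad u_{t+1}=P\Phi_{i_t}(u_t+\theta\Delta_t).$$
For a trackable path and $t,t+1\in I$,
$$\|v_{t+1}-u_{t+1}\|^2\le\|v_t-u_t\|^2-2\theta\langle\Delta_t,v_t-u_t\rangle+5/T.$$
At the last index of $I$, the right side is still nonnegative. Summing gives $2\theta\sum_I\langle\Delta_t,v_t-u_t\rangle\le9$.

The terms $\langle\Delta_t,u_t\rangle$ do not involve the path, and they are martingale differences bounded by $2$. By the maximal Azuma inequality, with probability at least $1-2e^{-\Lambda}$ all their initial partial sums have absolute value at most $\sqrt{8T\Lambda}$. On this event, every trackable path satisfies
$$\sum_I\langle b_{j_t},v_t\rangle\le\sum_I\langle b_{i_t},v_t\rangle+C\Gamma.\tag{7}$$

**Step 2: the nonnegative part.** Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^d$ with $|\mathcal N|\le5^d$. Put $M_0=\sqrt{d/T}$, and fix a level $M=2^\ell M_0\le1$, where $\ell\ge0$ is an integer.

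Given a trackable path, start a tracker at $u=0$ at the first time of $I$. At each time $t\in I$, do the following.

1. While $\|J_i(v_t-u)\|>M$ for some $i\in\{i_t,j_t\}$, choose $e\in\mathcal N$ with $\langle e,J_i(v_t-u)\rangle\ge M/2$, and replace $u$ by $u+\frac M2J_i^Te$.
2. Call the resulting point $u_t$, and replace $u$ by $\Phi_{i_t}(u_t)$.

Each correction lowers $\|v_t-u\|^2$ by at least $M^2/4$. This quantity starts at most $1$, and by (5) its increases total at most $1$. Hence there are at most $k=\lfloor8/M^2\rfloor$ corrections.

The *record* of the tracker consists of $I$ and the list of triples $(t,i,e)$ used in the corrections. The times are nondecreasing, and $i$ belongs to a known pair. So the number of possible records is at most
$$e^{Q_M}:=T^2\binom{T+k}k(2\cdot5^d)^k.$$
Since $T/k\le TM^2/4=4^{\ell-1}d$, we have $Q_M\le2\log T+Ck(d+\ell)$.

Now fix any such record. It defines a sequence $(u_t)$ without reference to a path, and $u_t$ depends only on the coins before time $t$. Put
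$$E_t=\mathbf 1\{\max(D_{i_t}(u_t),D_{j_t}(u_t))\ge4M\},\qquad F_t=\mathbf 1\{D_{i_t}(u_t)\ge4M\}.$$
The variable $E_t$ is determined by the earlier coins. If $E_t=1$, then $F_t=1$ with conditional probability at least $1/2$. Since $(e^{1/2}+e^{-3/2})/2<1$,
$$\mathbb E\exp\sum_I(E_t/2-2F_t)\le1.$$

Set $\Lambda_M=Q_M+\Lambda+\log(2/M)$. The levels sum to at most $2$. Markov's inequality and a union bound therefore show that, with probability at least $1-e^{-\Lambda}$,
$$\sum_IE_t\le4\sum_IF_t+2\Lambda_M\quad\text{for all levels and all records}.$$

Apply this to the record of a given path. Its tracker satisfies $|D_i(v_t)-D_i(u_t)|\le2M$ for $i\in\{i_t,j_t\}$, so
$$\#\{t\in I:D_{j_t}(v_t)\ge6M\}\le4\,\#\{t\in I:D_{i_t}(v_t)\ge2M\}+2\Lambda_M.\tag{8}$$
Every $D\in[0,2]$ satisfies
$$D\le6M_0+12\sum_MM\,\mathbf 1\{D\ge6M\},\qquad\sum_MM\,\mathbf 1\{D\ge2M\}\le D.$$
Also $Mk\le8\cdot2^{-\ell}\sqrt{T/d}$, which gives
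$$\sum_MM\Lambda_M\le C\sqrt{T/d}\sum_{\ell\ge0}2^{-\ell}(d+\ell)+C(\log T+\Lambda)\le C\Gamma.$$
Multiplying (8) by $12M$ and summing over the levels yields
$$\sum_ID_{j_t}(v_t)\le48\sum_ID_{i_t}(v_t)+C\Gamma.$$
Combine this with (7). With probability at least $1-3e^{-\Lambda}$, every trackable path satisfies
$$\sum_Iq_{j_t}(v_t)\le\sum_I\phi_{i_t}(v_t)+C_1\Gamma.\tag{9}$$

**Step 3: the unsampled components.** Let $Z=\sup_{v\in\mathbb B}\sum_{t<T}(q_{i_t}-q)(v)$. We use two known facts.

- For $1$-Lipschitz functions $\varphi_t$ on $\mathbb R^d$, matrices $B_t$, independent uniform signs $\sigma_t$ and independent uniform sign vectors $\xi_t$, the vector contraction inequality [17] gives
$$\mathbb E\sup_{v\in\mathbb B}\sum_t\sigma_t\varphi_t(B_tv)\le\sqrt2\,\mathbb E\Big\|\sum_tB_t^T\xi_t\Big\|.$$
- A continuous convex function of the sum of a sample has no larger expectation without replacement than with replacement [18, Theorem 4]. The same proof applies to vector-valued samples [19].

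For sampling with replacement, symmetrization, the first fact and $\|J_i\|_F^2\le d$ give $\mathbb EZ\le2\sqrt{2Td}$. The bounded differences inequality then gives
$$\mathbb Ee^{\lambda Z}\le\exp\big(2\lambda\sqrt{2Td}+\lambda^2T/2\big)\qquad(\lambda>0).$$
By the second fact, this bound also holds without replacement. Hence $Z\le4\Gamma$ with probability at least $1-e^{-\Lambda}$. In that case, for every $v\in\mathbb B$, the average of $q_i(v)$ over the $m-T\ge T$ indices outside $\{i_0,\dots,i_{T-1}\}$ is at least $q(v)-4\Gamma/T$.

**Step 4: removing the ghost sample.** Take $C_0=C_1+6$. Call the sample $(i_t)$ *bad* if $Z\le4\Gamma$ and some trackable path violates (6). Condition on a bad sample, fix such a path, and let $Y=\sum_Iq_{j_t}(v_t)$.

Step 3 gives $\mathbb EY\ge\sum_Iq(v_t)-4\Gamma$. The terms of $Y$ are bounded by $1$, and distinct terms have covariance at most $1/(m-T-1)$ in absolute value. Thus $\operatorname{Var}Y\le2T$. By Chebyshev's inequality, with conditional probability at least $1/2$,
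$$Y\ge\sum_Iq(v_t)-6\Gamma>\sum_I\phi_{i_t}(v_t)+C_1\Gamma,$$
and so (9) fails. Bad samples therefore have probability at most $6e^{-\Lambda}$. Adding the probability that $Z>4\Gamma$ completes the proof. ∎

### 3.2. Proofs of Theorem 1 and Corollary 1

By the chain rule and the optimality conditions, a step of any of the three methods has the form
$$x^+=x-\mu g,\qquad g=\nabla c_i(\xi)\lambda,\qquad\lambda\in\partial h_i(w).\tag{10}$$
The pair $(\xi,w)$ is

- $(x,c_i(x))$ for the subgradient method;
- $(x^+,c_i(x^+))$ for the proximal point method;
- $(x,\ c_i(x)+\nabla c_i(x)^T(x^+-x))$ for the prox-linear method.

Replacing $c_i,h_i,\mu_t$ by $c_i/L,\ h_i(L\,\cdot)/L,\ L\mu_t$ leaves the iterates unchanged. So we assume $L=1$ and $\alpha=1/\kappa$. Put
$$J_i=\nabla c_i(\bar x)^T,\qquad\epsilon=2^{-16}\alpha,\qquad\varrho=16R_0.$$
Choose $c$ in Theorem 1 so that $\tau\varrho\le\epsilon/12$. For a scale $S>0$, define
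$$h_i^S(s)=\frac{h_i(\bar c_i+Ss)-h_i(\bar c_i)}S.$$
The next lemma lets finitely many events cover all accuracies.

**Lemma 1.** *The scales can be divided into at most $m(9/\epsilon)^{d+1}$ types such that any $S,S'$ of the same type satisfy $|h_i^S(s)-h_i^{S'}(s)|\le\epsilon$ for all $i$ and all $\|s\|\le1$.*

*Proof.* Take an $(\epsilon/3)$-net of the unit ball of $\mathbb R^d$ with at most $(9/\epsilon)^d$ points. Define the type of $S$ as the array of integers $\lfloor3h_i^S(s)/\epsilon\rfloor$, indexed by $i$ and the net points $s$. By convexity, $h_i^S(s)\in[-1,1]$ is nondecreasing in $S$. Each entry therefore changes at most $7/\epsilon$ times as $S$ increases, which gives the count. The approximation holds because every $h_i^S$ is $1$-Lipschitz. ∎

**Lemma 2** *(one halving). Let $\Lambda\ge1$, $C\kappa^2(d+\Lambda)\le T\le m/2$, $0<R\le R_0$, and $128\le\mu\alpha T/R\le512$. Consider $T$ consecutive steps with stepsize $\mu$, starting at a given position of the cycle, and label their iterates $x_0,\dots,x_T$.*

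*There is an event of probability at least $1-7e^{-\Lambda}$, specified only by that position, $T$, $\mu/R$ and the type of $2R$, on which the following holds. If $x^*\in\mathcal X$, $\|x^*-\bar x\|\le12R_0$ and $\|x_0-x^*\|\le R$, then $\|x_t-x^*\|\le2R$ for all $t\le T$, and some $x^{**}\in\mathcal X$ satisfies*
$$\|x^{**}-x^*\|\le3R,\qquad\|x_T-x^{**}\|\le R/2.$$

*Proof.* Let $S=2R$ and $\eta=\mu/S$. Then $64\le\eta\alpha T\le256$. For large $C$ we have
$$\eta\le\epsilon/16,\qquad2\mu\le\varrho,\qquad C_0\Gamma\le\epsilon T,\qquad10\eta\epsilon T\le3/64.$$
Let $S'$ be a fixed representative of the type of $S$, and put $\phi_i(v)=h_i^{S'}(J_iv)$. The convex function $\frac1m\sum_ih_i(\bar c_i+J_iv)$ differs from $f(\bar x+v)$ by $O(\|v\|^2)$, so it is minimized at $0$. Hence $\phi\ge0$.

Fix subgradients $g_i(u)\in\partial\phi_i(u)$ and set
$$\Phi_i(u)=Pu-\eta g_i(Pu).$$
The indices in $T$ cyclically consecutive positions form a uniform sample without replacement. Our event is the one given by Proposition 2.

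*One step.* Let $z\in\mathcal X$ and $x$ both lie within $\varrho$ of $\bar x$, and suppose that $v=(x-z)/S\in\mathbb B$. Write $v^+=v-\eta g$, with $g$ as in (10).

From $\|g\|\le1+\tau\varrho+\tau\mu\|g\|$ we get $\|g\|\le2$. Consequently $\|\nabla c_i\|\le2$ on the segment from $x$ to $x^+$, and
$$\|w-c_i(x)\|\le4\mu,\qquad\|g-J_i^T\lambda\|\le2\tau\varrho.$$
Since $c_i(z)=\bar c_i$, we also have
$$\|c_i(x)-\bar c_i-SJ_iv\|\le\tau\varrho S.\tag{11}$$
Thus $\lambda$ is a subgradient of $h_i^S$ at a point within $\tau\varrho+4\eta$ of $J_iv$. For every $u\in\mathbb B$,
$$\langle g,v-u\rangle\ge h_i^S(J_iv)-h_i^S(J_iu)-6\tau\varrho-8\eta\ge\phi_i(v)-\phi_i(u)-3\epsilon.\tag{12}$$

Apply (12) at $Pu$ and add the subgradient inequality for $g_i(Pu)$. This gives $\langle g-g_i(Pu),v-Pu\rangle\ge-3\epsilon$ for every $u\in\mathbb R^n$. Therefore
$$\|v^+-\Phi_i(u)\|^2\le\|v-Pu\|^2+6\eta\epsilon+9\eta^2\le\|v-u\|^2+1/T.$$
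So the rescaled iterates are trackable for as long as these hypotheses hold.

Taking $u=0$ in (12), and using (11) with sharpness, we also obtain
$$\|v^+\|^2\le\|v\|^2-2\eta\phi_i(v)+7\eta\epsilon,\qquad\phi(v)\ge\frac\alpha S\operatorname{dist}(x,\mathcal X)-2\epsilon.$$

*Summation.* Suppose that $v_t=(x_t-z)/S$ satisfies the one-step hypotheses for $s\le t<s'$. The last two inequalities and (6) give
$$\|v_{s'}\|^2\le\|v_s\|^2-\frac{\eta\alpha}{24S}\sum_{t=s}^{s'-1}\operatorname{dist}(x_t,\mathcal X)+\frac3{64},\tag{13}$$
because the error terms total at most $10\eta\epsilon T$.

First take $z=x^*$ and $s=0$, so that $\|v_0\|^2\le1/4$. By induction on $s'$, (13) keeps every $v_t$ in $\mathbb B$. In particular, all iterates stay within $14R_0$ of $\bar x$. At $s'=T$, (13) gives
$$\min_{t<T}\operatorname{dist}(x_t,\mathcal X)\le\frac{24S}{\eta\alpha T}\cdot\frac13\le\frac R4.$$

Let $s$ attain this minimum, and let $x^{**}$ be a point of $\mathcal X$ nearest to $x_s$. Then $\|x^{**}-x^*\|\le3R$, so $x^{**}$ lies within $\varrho$ of $\bar x$. Repeat the induction from time $s$ with $z=x^{**}$. Now $\|v_s\|^2\le1/64$, so $\|v_T\|^2\le1/16$. This says that $\|x_T-x^{**}\|\le R/2$. ∎

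*Proof of Theorem 1.* Stage $k$ consists of the steps $kN\le t<(k+1)N$. It fits Lemma 2 with $T=N$ and $R=2^{-k}R_0$, and the ratio $\mu/R$ is the same in every stage. By Lemma 1, the first $K$ stages involve at most
$$W=\min\{K,\ m^2(9/\epsilon)^{d+1}\}$$
distinct events. Set $\Lambda=\log(7W/\delta)$. Since $\kappa\le m$, we have $\log W\le C\min\{\log K,d\log m\}$. So (3) implies the hypothesis of Lemma 2, and all the events hold with probability at least $1-\delta$.

Starting from $x_0^*=\bar x$, induction gives points $x_k^*\in\mathcal X$ with
$$\|x_{kN}-x_k^*\|\le2^{-k}R_0,\qquad\|x_{k+1}^*-x_k^*\|\le3\cdot2^{-k}R_0.$$
These points stay within $6R_0$ of $\bar x$, so the lemma applies at every stage. If $K=\infty$, they converge to some $x_\infty\in\mathcal X$ with $\|x_k^*-x_\infty\|\le6\cdot2^{-k}R_0$. Every iterate of stage $k$ lies within $2\cdot2^{-k}R_0$ of $x_k^*$, which gives the last claim. ∎

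*Proof of Corollary 1.* Write $\rho=2^{-j}$. Split each epoch into pieces of lengths $\lfloor2^{-\ell-1}m\rfloor$ for $\ell=0,\dots,j-1$, followed by a remainder. Since $j\le\log_2m\le\rho m$, the remainder has length between $\rho m$ and $2\rho m\le m/2$.

In epoch $k$, apply Lemma 2 to piece $\ell$ with $R=2^{-\ell}\rho^kR_0$, and to the remainder with $R=2\rho^{k+1}R_0$. In every case $\mu\alpha T/R\in[128,512]$. The epoch therefore ends within $\rho^{k+1}R_0$ of a minimizer.

The radii over all epochs sum to less than $4R_0$, so the minimizers used stay within $12R_0$ of $\bar x$. There are again at most $m^2(9/\epsilon)^{d+1}$ distinct events, and a union bound finishes the proof. ∎

### 3.3. Proof of Theorem 2

Let $a=2/\kappa\le1/8$. Draw the components independently, taking $|x|$ with probability $a$ and each of $\pm x$ with probability $(1-a)/2$. By Chebyshev's inequality, $\min\{f(1),f(-1)\}\ge1/\kappa$ with probability at least $0.99$. Hence $|x_H|>2^{-K}$ has probability at most $0.02$. The components used in the first $H$ steps are independent and identically distributed.

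We use one elementary fact. If the $\zeta_s$ are independent signs with common mean $b\in[-1/4,1/4]$, then
$$\mathbb P\Big(\sum_s\mu_s\zeta_s\ge b\sum_s\mu_s\Big)\ge\frac1{12}.\tag{14}$$
Indeed, the centered sum $Z$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and unless $Z\equiv0$,
$$\mathbb P(Z\ge0)\ge\frac{(\mathbb E|Z|)^2}{4\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\mathbb EZ^4}.$$

Fix a time $t$, and let $\sigma$ be the sign of $x_t$, with $\sigma=1$ if $x_t=0$. For $s\ge t$, put $\zeta_s=1$ if step $s$ uses the function $-\sigma x$, and $\zeta_s=-1$ otherwise. Given the past, these signs are independent with mean $-a$. For all three methods,
$$|x_{t'}|\ge|x_t|+\sum_{s=t}^{t'-1}\mu_s\zeta_s\qquad(t\le t'\le H).\tag{15}$$

Define $B_t=2^{-K}+a\sum_{s=t}^{H-1}\mu_s$, and call $t\le H$ *bad* if $|x_t|>B_t$. Applying (14) and (15) at the first bad time shows that $|x_H|>2^{-K}$ with conditional probability at least $1/12$. So a bad time exists with probability at most $0.24$.

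It follows that $B_0\ge1$. It also follows that $\mu_t\le B_{t+1}$ for $t<H$, since otherwise $t+1$ is bad with probability at least $7/16$. Thus $B_t\le\frac98B_{t+1}$.

For $0\le k\le K$, let $t_k$ be the first time with $B_t\le2^{-k}B_0$. Then $t_K\le H$ and $B_{t_k}\ge\frac892^{-k}B_0$, so
$$2a\sum_{t_k\le s<t_{k+1}}\mu_s=2(B_{t_k}-B_{t_{k+1}})\ge\frac{14}9B_{t_{k+1}}.$$
If the signs in this interval had mean $2a$, then (14) would make their weighted sum exceed $B_{t_{k+1}}$ with probability at least $1/12$. For one sign, the likelihood ratio of mean $2a$ to mean $-a$ has second moment $1+9a^2/(1-a^2)\le e^{10a^2}$.

By Cauchy–Schwarz and (15), given the past at time $t_k$, the time $t_{k+1}$ is bad with probability at least $\frac1{144}e^{-10a^2(t_{k+1}-t_k)}$. Multiplying over $k$ and using Jensen's inequality gives
$$0.76\le\mathbb P(\text{no bad time})\le\exp\Big(-\frac K{144}e^{-10a^2H/K}\Big).$$
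Hence $10a^2H/K\ge\log(K/40)$, which is the claim. ∎

### 3.4. Proof of Theorem 3

Let $\chi=f_j-f_l$. It takes a constant value $\bar\chi$ on $\mathcal X$, and $\gamma=\min_{\mathcal X}\|\nabla\chi\|>0$.

The subdifferential of a convex function is continuous at a point of differentiability. Hence, for $i\in\{j,l\}$, the vector $g$ in (10) tends to $\nabla f_i(x^*)$ as $x,x^+\to x^*$, uniformly in $x^*\in\mathcal X$. The same holds for all subgradients of $f_i$ near $x^*$. Choose $G\ge\gamma$ such that, near $\mathcal X$, the function $\chi$ is $G$-Lipschitz and every step with small $\mu$ has length at most $G\mu$.

*Case 1: $\limsup\mu_t^{1/t}\ge1$.* At each point of $\mathcal X$, one of $\nabla f_j,\nabla f_l$ has norm at least $\gamma/2$. So there is a $\beta>0$ such that, whenever $\operatorname{dist}(x_t,\mathcal X)\le\beta$, one of these two indices produces a step of length at least $\beta\min\{\mu_t,1\}$. That index is drawn with probability $1/m$.

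Fix a subsequence along which $\min\{\mu_t,1\}^{1/t}\to1$. On the event $\operatorname{dist}(x_t,\mathcal X)\to0$, the conditional Borel–Cantelli lemma shows that such steps almost surely occur infinitely often along it. This excludes R-linear convergence.

*Case 2: $\limsup\mu_t^{1/t}<1$.* The tails $M_t=\sum_{t'\ge t}\mu_{t'}$ are positive, and eventually $M_t\le q^t$ for some $q<1$. Let $\theta=\gamma^2/(8G^2)$, and choose an integer $s$ with $q^s<\theta$. Then $M_{t+s}\le\theta M_t$ for infinitely many $t$.

Consider a large such $t$, with $x_t$ sufficiently close to some $x^*\in\mathcal X$. Let $x'$ be the result of drawing $j$ in each of the next $s$ steps, and let $x''$ be the result of drawing $l$ instead. Then
$$x''-x'=(M_t-M_{t+s})\big(\nabla\chi(x^*)+o(1)\big),$$
where the error tends to zero uniformly as $M_t$ and $\|x_t-x^*\|$ do. Consequently $\chi(x'')-\chi(x')\ge\gamma^2M_t/2$.

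At one of these two points, $\chi$ differs from $\bar\chi$ by at least $\gamma^2M_t/4$. All later steps together change $\chi$ by at most $G^2M_{t+s}\le\gamma^2M_t/8$. So with conditional probability at least $m^{-s}$, the next $s$ draws make convergence to $\mathcal X$ impossible.

Apply the conditional Borel–Cantelli lemma along such times, spaced at least $s$ apart. It shows that $\operatorname{dist}(x_t,\mathcal X)\to0$ has probability zero. ∎

### 3.5. Proof of Proposition 1

All maps $c_i$ below are linear with $L=1$, so the two methods coincide. We take $\bar x=0$.

*(a) and (b).* Choose $\theta\in(0,\pi/4)$ with $\sin\theta\cos\theta=1/\kappa$, and let $a_\pm=(\sin\theta,\pm\cos\theta)$. For $y\in\mathbb R^2$,
$$\tfrac12\big(|\langle a_+,y\rangle|+|\langle a_-,y\rangle|\big)=\max\{|y_1|\sin\theta,\ |y_2|\cos\theta\}\ge\|y\|/\kappa.$$

Let $\mathcal F$ be a family of subsets of $\{1,\dots,m\}$ of size $m/2$. Take a single subset for (a), and all of them for (b). The variable $x$ has one block $x^F\in\mathbb R^2$ for each $F\in\mathcal F$. Let $h_i=\|\cdot\|$. Let coordinate $F$ of $c_i(x)$ be $\langle a_+,x^F\rangle$ if $i\in F$, and $\langle a_-,x^F\rangle$ otherwise. The triangle inequality gives $f(x)\ge\|x\|/\kappa$.

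Take an order whose first half is some $F\in\mathcal F$. Start with $y=x^F=(1,0)$ and all other blocks zero. The other blocks remain zero.

During the first half of an epoch, each step replaces $y$ by $y-\min\{\mu_t,\langle a_+,y\rangle\}a_+$. Since $\langle a_+,a_-\rangle<0$, both inner products $\langle a_\pm,y\rangle$ stay nonnegative. The total movement is at most the initial value of $\langle a_+,y\rangle$, which is at most $2y_1\sin\theta$. So $y_1$ is multiplied by at least $1-2\sin^2\theta=\cos2\theta$. The second half is symmetric, and $\cos^22\theta=1-4/\kappa^2$.

*(c).* Let $x=(x^0,\dots,x^m)$ and $f_i(x)=|x^0-x^i|/\sqrt2$. Then $\mathcal X$ is the diagonal, and $f$ is sharp with $\alpha=1/(\sqrt2\,m)$. By symmetry we may assume that the order is $1,\dots,m$.

Put $\omega=2\pi/(m+1)$ and $x_0^i=\cos(i\omega)$. This point is orthogonal to $\mathcal X$, and $R_0^2=\|x_0\|^2=(m+1)/2$.

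Define a comparison sequence by $y_0=x_0$, where a step with index $i$ swaps coordinates $0$ and $i$. Then $\operatorname{dist}(y_t,\mathcal X)=R_0$ for all $t$. The entries swapped at step $t$ are $\cos(t\omega)$ and $\cos((t+1)\omega)$. So $b=(y_t^0-y_t^i)/\sqrt2$ satisfies $|b|\le\omega/\sqrt2$. For $N\le\sqrt m\,\kappa^2$, rule (4) gives $\mu\ge64/m\ge2|b|$ throughout the first stage.

Both updates change only the component along $(e_0-e_i)/\sqrt2$. The swap sends $b$ to $-b$. The proximal step sends the corresponding component $a$ of $x_t$ to $a'=\operatorname{sign}(a)\max\{|a|-\mu,0\}$. Checking the cases $|a|\le\mu$ and $|a|>\mu$ gives $(a'+b)^2\le(a-b)^2+b^2$. Hence
$$\|x_N-y_N\|^2\le N\omega^2/2\le40\sqrt m<R_0^2/4,$$
and therefore $\operatorname{dist}(x_N,\mathcal X)>R_0/2$. ∎
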